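\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTLP}{\mathrm{OPT}_{\mathrm{LP}}}

\title{Two-size restricted assignment is NP-hard to approximate\\
below $4/3$ as the size ratio grows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In restricted assignment every job has a size and a set of allowed machines, and
the largest machine load is to be minimized. With sizes 1 and 2, every factor
below $3/2$ is NP-hard. Much less is known with sizes $1$ and $\varepsilon$ for
small $\varepsilon$, the usual test case for new algorithms: the hardness factor
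of Chakrabarty, Khanna, and Li (2015) is $7/6$. We ask how much of the hardness
at sizes $\{1,2\}$ survives when the small jobs shrink.

Fix rational sizes $s$ and $b\ge 2s$, and let $k=\lfloor b/s\rfloor$. We prove
that it is NP-hard to distinguish makespan $b$ from makespan at least
$b+\lfloor (k+1)/3\rfloor s$, even if each big job is allowed on at most two
machines. The factor tends to $4/3$ as $b/s$ grows. At sizes $\{1,5\}$ it is
$7/5$, which equals the ratio of Huang and Ott's algorithm for that class. The
limit $4/3$ persists when every job has at most three allowed machines. Our
reduction copies a variable along a chain of machines that each keep a third of
their capacity free, and uses the free capacity to test a hypergraph coloring.

The configuration linear program is feasible at $b$ on all instances of the main
reduction. With a third size, one link of a similar chain gives a 21-job instance
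of integrality gap $5/3$, the exact gap for sizes $\{1,2,3\}$. We do not determine
the integrality gap or the approximation threshold for general pairs of sizes.
\end{abstract}

\section{Introduction}

For makespan on unrelated machines, Lenstra, Shmoys, and Tardos \cite{LST90}
proved that factor 2 is achievable and that any factor below $3/2$ is NP-hard.
The hardness already holds for sizes 1 and 2 with at most two allowed machines
per job \cite{AJMOZ11,EKS14}. Shavit \cite{Shavit26} finds the smallest instance
of that class on which the configuration linear program has gap $3/2$, and shows
that the hardness lies among the instances where the relaxation is feasible.

In those instances one misplaced small job adds half the target makespan. In the
\emph{$(1,\varepsilon)$-case}, with sizes 1 and $\varepsilon$, it adds almost
nothing, and a hardness proof must force many small jobs onto one machine at
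once. Svensson \cite{Svensson12} developed his method on this case, and
Chakrabarty, Khanna, and Li \cite{CKL15} singled it out as the simplest one not
understood. Its optimum can be estimated within any factor above $5/3$
\cite{JLM16}, and a schedule can be found within any factor above $7/4$
\cite{BLMRS24}. The hardness factor in \cite{CKL15} is $7/6$.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Hardness at every ratio from 2 upward.} For sizes $s$ and $b\ge2s$
we prove hardness below a factor greater than $4/3-2s/(3b)$, with every big job
allowed on at most two machines (Theorem~\ref{thm:main}). For that class and sizes
$\{1,5\}$, this determines the approximation threshold: it is $7/5$
(Corollary~\ref{cor:five}).
\item \textbf{Three machines per job.} For sufficiently large size ratios, every
fixed factor below $4/3$ remains hard with at most three allowed machines per
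job. Either the big jobs or the small jobs can in addition be held to two
machines (Theorem~\ref{thm:three}).
\item \textbf{The relaxation.} The instances of Theorem~\ref{thm:main} all have
relaxation value $b$, so the hardness of recognizing gap instances in
\cite{Shavit26} has a counterpart at every ratio at least 2
(Theorem~\ref{thm:lp}). A related construction shows that restricted assignment
with sizes $\{1,2,3\}$ has integrality gap exactly $5/3$
(Proposition~\ref{prop:five}).
\end{enumerate}

\section{Preliminaries}

An instance consists of jobs $j$ with sizes $p_j$ and nonempty sets $M(j)$ of
allowed machines. A schedule sends each job to an allowed machine, and $\OPT$ is
the least possible maximum load. A \emph{configuration} of machine $i$ at
threshold $T$ is a set of jobs allowed on $i$ whose total size is at most $T$.
The \emph{configuration linear program} asks for a probability distribution on
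the configurations of each machine such that, for every job, the probabilities of
containing it sum to 1 over the machines. Its least feasible threshold is
$\OPTLP$, and the \emph{gap} of the instance is $\OPT/\OPTLP$.

Until Section~\ref{sec:above} there are two fixed rational sizes. A \emph{small}
job has size $s>0$, a \emph{big} job has size $b\ge2s$, and
$k=\lfloor b/s\rfloor$. For an integer $h\ge0$ we use two facts.
\begin{itemize}
\item Within makespan $b$, a machine can hold one big job or $k$ small jobs.
\item Below makespan $b+(h+1)s$, a machine holding a big job holds at most $h$
small jobs.
\end{itemize}

Our only input from complexity theory is the following theorem.

\begin{theorem}[Guruswami and Lee \cite{GL18}]\label{thm:gl}
For all integers $q,Q,r\ge2$ it is NP-hard to distinguish the following two kinds
of $qQ$-uniform hypergraph.
\begin{itemize}
\item[]\textup{Yes:} some $q$-coloring of the vertices uses every color at least
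$Q-1$ times in every edge.
\item[]\textup{No:} every $r$-coloring of the vertices has a monochromatic edge.
\end{itemize}
\end{theorem}

We take $Q=r=q$ and write $n=q^2$ for the edge size. In a Yes-instance the
promised coloring uses each color at most
\begin{equation}\label{eq:rare}
q^2-(q-1)^2=2q-1
\end{equation}
times in each edge. We delete vertices that lie in no edge.

\section{Hardness at threshold $b$}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix rational sizes $s>0$ and $b\ge2s$, and let $k=\lfloor b/s\rfloor$. For
restricted assignment with these two sizes, it is NP-hard to distinguish
\[
\OPT=b\qquad\text{from}\qquad \OPT\ge b+\Bigl\lfloor\frac{k+1}{3}\Bigr\rfloor s .
\]
This holds even if each big job is allowed on at most two machines and each
machine is allowed at most one big job.
\end{theorem}

Write $\rho=1+\lfloor(k+1)/3\rfloor s/b$ for the factor. Since
$\lfloor(k+1)/3\rfloor\ge(k-1)/3$ and $k>b/s-1$, we have $\rho>4/3-2s/(3b)$.

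The proof uses the parameters
\[
h=\Bigl\lfloor\frac{k-2}{3}\Bigr\rfloor,\qquad q=2(h+1),\qquad n=q^2 .
\]
Thus $\rho b=b+(h+1)s$ and
\begin{equation}\label{eq:budget}
(2h+1)+(h+1)\le k .
\end{equation}
This inequality describes how a machine is used. If two machines share $2h+1$
small jobs allowed nowhere else, they cannot both hold a big job below makespan
$\rho b$. That passes a value one step along a chain. The remaining $h+1$ places
let the same machine take part in one constraint.

\paragraph{The construction.}
Let $H$ be an $n$-uniform hypergraph. For each vertex $x$, with incident edges
$e_1,\dots,e_d$, build a rooted tree as follows. Start with a tree having $q$
leaves, one per color, in which every inner node has two children. Replace the
leaf of color $c$ by a path
\[
(x,c,e_1)\longrightarrow(x,c,e_2)\longrightarrow\dots\longrightarrow(x,c,e_d).
\]
The \emph{$c$-branch} of $x$ runs from the root to the end of this path. The
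instance $I(H)$ has three kinds of part.
\begin{description}
\item[Switches.] Each node $\sigma$ has two machines $\sigma^+,\sigma^-$ and one big
job allowed on those two. For a root we omit $\sigma^-$. In a schedule, $\sigma$ is
\emph{on} if its big job is on $\sigma^+$, and \emph{off} otherwise. Roots are
therefore always on.
\item[Bundles.] A node $\sigma$ with $t\in\{1,2\}$ children has a bundle of
$(t+1)h+1$ small jobs. They are allowed on $\sigma^+$ and on $\tau^-$ for each child
$\tau$ of $\sigma$.
\item[Pools.] Each edge $e$ and color $c$ have a pool of $hn+1$ small jobs. They are
allowed on the $n$ machines $(x,c,e)^+$ with $x\in e$.
\end{description}
Each machine is allowed the jobs of at most one bundle and at most one pool.
Because $h$ and $q$ are constants, the construction takes polynomial time.

\begin{lemma}[propagation]\label{lem:prop}
In a schedule of makespan below $b+(h+1)s$, every vertex $x$ has a color $c$ whose
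entire branch is on.
\end{lemma}

\begin{proof}
Suppose a node $\sigma$ with $t\ge1$ children is on and all its children are off.
Each of the $t+1$ machines allowed for its bundle then holds a big job. Together
they hold at most $(t+1)h$ small jobs, one fewer than the bundle contains. So every
node that is on and has children has a child that is on. Follow such children
from the root.
\end{proof}

\begin{lemma}[No-instances]\label{lem:no}
If every $q$-coloring of $H$ has a monochromatic edge, then
$\OPT(I(H))\ge b+(h+1)s$.
\end{lemma}

\begin{proof}
Suppose a schedule has smaller makespan. Give each vertex a color supplied by
Lemma~\ref{lem:prop}, and let $e$ be a monochromatic edge, of color $c$. All $n$
machines $(x,c,e)^+$ with $x\in e$ hold a big job, so together they hold at most
$hn$ small jobs. The pool of $(e,c)$ has $hn+1$ jobs and is allowed nowhere else,
a contradiction.
\end{proof}

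\begin{lemma}[Yes-instances]\label{lem:yes}
If a $q$-coloring $\chi$ uses each color at most $2q-1$ times in each edge, then
$\OPT(I(H))=b$.
\end{lemma}

\begin{proof}
(a) \emph{Big jobs.} For each vertex $x$, turn on exactly the nodes of its
$\chi(x)$-branch.

(b) \emph{Bundles.} If $\sigma$ is off, send its bundle to $\sigma^+$. If $\sigma$ is
on and has children, exactly one child $\tau$ is on; send the bundle to $\tau^-$. In
both cases the receiving machine has no big job. It receives only this bundle,
which has at most $3h+1\le k$ jobs.

(c) \emph{Pools.} A node $(x,c,e)$ has at most one child. If it is off, the machine
$(x,c,e)^+$ so far holds no big job and at most $2h+1$ small jobs. By
\eqref{eq:budget} it has room for $h+1$ more. For fixed $(e,c)$, at least
$n-(2q-1)$ of these nodes are off. As $q=2(h+1)$, their combined room is at least
\[
(h+1)(n-2q+1)=(h+1)n-q^2+(h+1)=hn+h+1\ge hn+1 .
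\]
The pool therefore fits, and different pools use different machines.

Every load is at most $b$, and a big job alone has size $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply the construction to the hypergraphs of Theorem~\ref{thm:gl}.
Equation~\eqref{eq:rare} and Lemma~\ref{lem:yes} handle the Yes-instances, and
Lemma~\ref{lem:no} handles the No-instances. The restrictions on big jobs hold by
the definition of a switch.
\end{proof}

Huang and Ott \cite{HO16} study the class in which big jobs have at most two
allowed machines and small jobs have any number. For integer sizes $w$ and
$W\ge2w$ they give a polynomial-time algorithm of ratio $1+\lfloor W/2\rfloor/W$.
Table~\ref{tab:bounds} compares the two bounds.

\begin{corollary}\label{cor:five}
For sizes $\{1,5\}$, with each size-5 job allowed on at most two machines, the best
polynomial-time approximation ratio is exactly $7/5$, unless
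$\mathrm{P}=\mathrm{NP}$.
\end{corollary}

\begin{proof}
At $s=1$ and $b=5$, both $\rho$ and the ratio of \cite{HO16} equal $1+2/5$.
\end{proof}

\begin{table}[htbp]
\centering
\begin{tabular}{lcccccccc}
\hline
$k$ & 2 & 3 & 4 & 5 & 6 & 7 & 8 & $k\to\infty$\\
\hline
hard below (Theorem~\ref{thm:main}) & $3/2$ & $4/3$ & $5/4$ & $7/5$ & $4/3$ & $9/7$ & $11/8$ & $4/3$\\
achievable \cite{HO16} & $3/2$ & $4/3$ & $3/2$ & $7/5$ & $3/2$ & $10/7$ & $3/2$ & $3/2$\\
\hline
\end{tabular}
\caption{Sizes $\{1,k\}$, with each big job allowed on at most two machines.}
\label{tab:bounds}
\end{table}

\subsection{Known results, and what is borrowed}

Asahiro, Jansson, Miyano, Ono, and Zenmyo \cite{AJMOZ11} prove hardness below
$1+1/k$ for sizes $\{1,k\}$ in graph balancing, where \emph{all} jobs have at most
two allowed machines. The first three lower bounds in Table~\ref{tab:bounds} are
theirs; Theorem~\ref{thm:main} gives a larger factor from $k=5$ onward, in the wider
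class. The $7/6$ bound of \cite[Theorem~8]{CKL15}, the closest earlier result for
large $k$, is a reduction from vertex cover in cubic graphs.

Representing a truth value by a big job with two machines is standard
\cite{AJMOZ11,EKS14,Shavit26}. Long paths that alternate big and smaller jobs appear
in the gap examples of \cite{EKS14}. Theorem~\ref{thm:gl} is used as a black box. It
belongs to the line of promise problems that includes $(2+\varepsilon)$-\textsc{Sat}
\cite{AGH17}.

\paragraph{Relation to the reduction at threshold 2.}
In \cite{Shavit26} a literal's machine serves two occurrences, with one unit job
for each. Replacing each of those jobs by a bundle requires $2(2h+1)\le k$, which
limits the factor to about $5/4$. Our machines carry one bundle and a weaker
connection to a pool. A pool of $n$ machines forbids only the event that all $n$
nodes are on, and Lemma~\ref{lem:yes} needs most of them to be off.
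Theorem~\ref{thm:gl} says that constraints this weak are still NP-hard. The chain
supplies as many occurrences of each value as that theorem requires.

\section{Three machines per job}

The pools of Section~\ref{sec:main} have large allowed sets. For large $k$ they can
be replaced by jobs with two allowed machines.

\begin{theorem}\label{thm:three}
For every $\delta\in(0,1/3)$ there is a $k_0$ with the following property. For all
fixed rational sizes with $b/s\ge k_0$, it is NP-hard to distinguish $\OPT=b$ from
$\OPT\ge(4/3-\delta)b$, in each of these classes:
\begin{itemize}
\item[(a)] big jobs have at most two allowed machines and small jobs at most three;
\item[(b)] big jobs have at most three allowed machines and small jobs at most two.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Parameters.} Put $\gamma=\delta/2$ and choose an integer $q>2/\gamma$. Let
$n=q^2$, $p=2q$ and $k_0=\lceil p/\gamma\rceil$. For $k\ge k_0$, set
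\[
h=\lfloor(1/3-\gamma)k\rfloor,\qquad m=\Bigl\lfloor\frac{k-2h-1}{p}\Bigr\rfloor .
\]
We have $k-3h\ge3\gamma k$ and $\gamma k\ge p$. Hence $3h+1\le k$, and
\begin{equation}\label{eq:pm}
k-2h-1\ \ge\ pm\ \ge\ k-2h-p\ \ge\ h+2\gamma k .
\end{equation}

\emph{Class (a).} Build the switches and bundles as before, with these values of
$h$ and $q$. In place of the pool of $(e,c)$, create $p$ new machines, called its
\emph{reservoirs}. For each $x\in e$ and each of these reservoirs, create $m$ small
jobs allowed on $(x,c,e)^+$ and on that reservoir. Only the bundles of nodes with two
children have three allowed machines.

For a Yes-instance, place the big jobs and bundles as in Lemma~\ref{lem:yes}. If
$(x,c,e)$ is off, its plus machine keeps its $pm$ new jobs. By \eqref{eq:pm} it then
holds at most $k$ small jobs. If the node is on, send those jobs to their
reservoirs. By \eqref{eq:rare} each reservoir receives at most $(2q-1)m\le pm\le k$
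jobs. Thus $\OPT=b$.

For a No-instance, suppose the makespan is below $b+(h+1)s$. The proof of
Lemma~\ref{lem:prop} uses only switches and bundles, so it applies here. As in
Lemma~\ref{lem:no}, there is a pair $(e,c)$ with all $n$ nodes $(x,c,e)$ on. Each of
their plus machines holds at most $h$ small jobs. Each reservoir holds at most
$k+h+1\le2k$, because $b<(k+1)s$. These $n+p$ machines therefore hold at most
\[
nh+2kp\ =\ nh+4qk\ <\ nh+2\gamma kq^2\ \le\ npm
\]
small jobs, using $\gamma q>2$ and \eqref{eq:pm}. But $npm$ jobs are allowed only
there, a contradiction. The resulting factor is
\[
1+\frac{(h+1)s}{b}\ >\ 1+\Bigl(\frac13-\gamma\Bigr)\frac{k}{k+1}
\ \ge\ \frac43-\gamma-\frac1{k+1}\ \ge\ \frac43-\delta .
\]

\emph{Class (b).} Modify the instance at each node $\sigma$ with two children
$\tau_1,\tau_2$. Merge $\tau_1^-$ and $\tau_2^-$ into one machine $\mu$. Replace the
children's two big jobs by a single big job allowed on $\mu,\tau_1^+,\tau_2^+$.
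Replace the bundle of $\sigma$ by $2h+1$ small jobs allowed on $\sigma^+$ and $\mu$. A
node is still called on when its plus machine holds a big job.

Below makespan $b+(h+1)s$, if $\sigma$ is on then $\mu$ cannot hold a big job, so one
child is on. Thus Lemma~\ref{lem:prop} remains true. In the schedule for a
Yes-instance at most one child is on. Send the merged big job to that child's plus
machine, or to $\mu$ if both children are off. Send the bundle to $\mu$ in the first
case and to $\sigma^+$ in the second. The rest of both arguments is unchanged.
\end{proof}

\section{The relaxation at threshold $b$}

We return to the construction and parameters of Section~\ref{sec:main}.

\begin{theorem}\label{thm:lp}
For every nonempty $n$-uniform hypergraph $H$, we have $\OPTLP(I(H))=b$. Consequently,
for fixed rational sizes $s$ and $b\ge2s$, deciding whether an instance has gap at
least $\rho$ is coNP-hard. This holds even among instances with $\OPTLP=b$ and at
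most two allowed machines per big job.
\end{theorem}

\begin{proof}
No threshold below $b$ admits a big job. At threshold $b$, let $\pi_\sigma$ be the
fraction of the $q$ branches of its tree that contain $\sigma$. Roots have
$\pi_\sigma=1$, path nodes have $\pi_\sigma=1/q$, and the value of a node with childrenis the sum of their values. Use these distributions, ignoring any part that does
not exist.
\begin{itemize}
\item Machine $\sigma^+$ takes its big job with probability $\pi_\sigma$. Otherwise it
takes the bundle of $\sigma$.
\item Machine $\sigma^-$ takes its big job with probability $1-\pi_\sigma$. Otherwise it
takes the bundle of the parent of $\sigma$.
\end{itemize}
Each big job is covered once. The bundle of $\sigma$ is covered
$1-\pi_\sigma+\sum_\tau\pi_\tau=1$ times, where $\tau$ ranges over the children.

It remains to cover the pools. Let $\lambda=(hn+1)/(n-q)$. The count in
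Lemma~\ref{lem:yes}(c) gives $\lambda\le h+1$, and clearly $\lambda\le hn+1$. Conditional
on taking no big job, machine $(x,c,e)^+$ draws a number from
$\{\lfloor\lambda\rfloor,\lceil\lambda\rceil\}$ with mean $\lambda$. It then adds a
uniformly random subset of its pool of that size. The result is a configuration by
\eqref{eq:budget}. Each pool job is covered
\[
n\Bigl(1-\frac1q\Bigr)\frac{\lambda}{hn+1}=1
\]
times. So $\OPTLP=b$. By Lemmas~\ref{lem:no} and~\ref{lem:yes}, the gap is 1 on
Yes-instances of Theorem~\ref{thm:gl} and at least $\rho$ on No-instances.
\end{proof}

The same proof gives explicit gap instances. The complete $n$-uniform hypergraph on
$q(n-1)+1$ vertices has a monochromatic edge under every $q$-coloring, so its image
has gap at least $\rho$, with no complexity assumption.

\section{Above $3/2$ with a third size}\label{sec:above}

The computational search in \cite{Shavit26} reports no gap above $3/2$. A chain
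produces one once a third size is allowed, because a single job of intermediate size
can pass the value along more cheaply than a bundle.

\begin{proposition}\label{prop:five}
For restricted assignment with sizes $\{1,2,3\}$, the integrality gap of the
configuration linear program is exactly $5/3$. It is attained with 21 jobs on 12
machines.
\end{proposition}

\begin{proof}
An \emph{arm} has machines $u,v,w$, a size-2 job allowed on $\{u,v\}$, a size-3 job
allowed on $\{v,w\}$, and three unit jobs allowed on $\{u,w\}$. Take four disjoint
arms, and one \emph{central} job of size 3 allowed on the four machines $u$.

(a) $\OPTLP=3$. The relaxation is infeasible below 3. At threshold 3, use the
following distributions in each arm.
\begin{itemize}
\item Machine $u$ has four equally likely configurations: the central job, and the
size-2 job paired with each of the three unit jobs.
\item Machine $v$ takes the size-2 job with probability $1/4$, and otherwise the
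arm's size-3 job.
\item Machine $w$ takes the arm's size-3 job with probability $1/4$, and otherwise
all three unit jobs.
\end{itemize}
Every job of an arm is covered $1/4+3/4=1$ times, and the central job
$4\cdot\frac14=1$ times.

(b) $\OPT\ge5$. Suppose the makespan is at most 4, and consider the arm that receives
the central job. Its size-2 job must go to $v$, and then its size-3 job must go to
$w$. Machines $u$ and $w$ now have room for one unit job each, but they share three.

(c) The gap is at most $5/3$. For integer sizes, the strict form of the rounding of
\cite{LST90} gives $\OPT\le\OPTLP+p_{\max}-1$, where $p_{\max}$ is the largest size
present. This form is stated in \cite{VW14} and proved in \cite{Shavit26}. Since
$\OPTLP\ge p_{\max}$, the gap is at most $2-1/p_{\max}\le5/3$.
\end{proof}

The central job has four allowed machines, so this instance is outside graph
balancing. The proposition concerns the relaxation and makes no hardness claim.

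\section{Discussion}

As $\varepsilon\to0$, the best polynomial-time estimation factor for the
$(1,\varepsilon)$-case is at least $4/3$ unless $\mathrm{P}=\mathrm{NP}$, and at most $5/3$
by \cite{JLM16}. When big jobs have at most two allowed machines, the approximation
threshold lies in $[4/3,3/2]$, the upper end being from \cite{HO16}. We close neither
interval.

The constant $1/3$ comes from \eqref{eq:budget}. At additive tolerance $\alpha b$, a
bundle must occupy more than $2\alpha b$ of a machine to pass a value along. A pool
must occupy more than $\alpha b$ per machine to be violated when all its nodes are on.
Both fit only if $\alpha<1/3$. A larger factor would need a different way to reuse a
variable.

Two questions remain nearest to this work. Theorem~\ref{thm:three} needs some jobs
with three allowed machines, and uses them only to choose one color out of many. We
do not know whether the limit $4/3$ is hard for two-weight graph balancing itself. We
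also do not know whether two sizes, with arbitrary allowed sets, can give an
integrality gap above $3/2$. Proposition~\ref{prop:five} shows that three can.

\end{document}
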